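# How Much Does Bellman Incompleteness Cost in Off-Policy Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy prediction with a realizable function class remains possible without Bellman completeness, provided that the class misses at most a fraction $\beta<1$ of each Bellman error. Zanette (2023) proved this with an error bound proportional to $1/(1-\beta)$. We determine the optimal error in this setting up to universal constants, jointly in $\beta$, the horizon, the concentrability coefficient, the confidence level, the sample size, and an arbitrary bound on the metric entropy.

For finite classes the optimal factor is $1/\sqrt{1-\beta}$, and the fixed points of fitted Q do not attain it. For classes whose entropy at resolution $\epsilon$ is $\epsilon^{-p}$, the optimal rate is $n^{-1/(2+p)}$, and the exponent of $1/(1-\beta)$ changes from $1/2$ to $p/(2+p)$ at $p=2$. One procedure, which tests temporal difference errors at several resolutions, attains all these rates without knowing $\beta$.

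## 1 Introduction

In off-policy prediction, the value of a target policy must be estimated from transitions drawn from another distribution. When the state space is large, the learner searches a class $\mathcal F$ of candidate action value functions. The class is *realizable* if it contains the correct one.

**Between completeness and impossibility.** Classical analyses also require that the Bellman operator map $\mathcal F$ into itself, and they incur an approximation error when it does not (Antos et al., 2008; Chen & Jiang, 2019). Some extra condition is needed, since realizability and coverage alone do not permit sample-efficient learning (Foster et al., 2022).

Zanette (2023) connected the two regimes through an incompleteness factor $\beta\in[0,1]$. His main theorem states that, with probability $1-\delta$, the minimax program of Antos et al. has prediction error of order at most

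$$
\frac{1}{1-\gamma}\,\frac{1}{1-\beta}\sqrt{\frac{C\ln(|\mathcal F|/\delta)}{n}}. \tag{1}
$$

Here $\gamma$ is the discount factor, $C$ is the concentrability coefficient, and $n$ is the sample size. To our knowledge, the optimal dependence on $\beta$ has not been determined, for either finite or non-parametric classes.

**Contribution.** We establish three results.

1. *A sharper upper bound* (Theorem 1). Under the hypotheses of (1), the factor $1/(1-\beta)$ improves to its square root. The theorem covers every class with finite covering numbers in supremum norm. For classes of large entropy it also improves the exponent of $n$ in the earlier non-parametric bound.
2. *A matching lower bound for every entropy profile* (Theorem 2). No logarithmic gap remains. The two theorems show that incompleteness and entropy interact: past a threshold, richer classes pay a higher power of $1/(1-\beta)$.
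3. *A separation* (Proposition 2). The bound (1) is tight for the minimax program and for the fixed points of fitted Q, so the improvement requires a different estimator.

Related work is reviewed in Section 4.4, and the proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and Set-up

We use the model of Zanette (2023). A discounted Markov decision process (MDP) has rewards in $[0,1]$ and initial state $s_0$. The target policy $\pi$ has action value function $f^\star$, Bellman evaluation operator $\mathcal T$, and normalized discounted occupancy measure $d^\pi$. Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le1$, and its prediction error is $\mathcal E(f)=(f^\star-f)(s_0,\pi)$.

**Assumption 1 (Realizability).** $f^\star\in\mathcal F$.

The dataset consists of $n$ independent tuples $(s,a,y,s^+)$, where $(s,a)\sim\mu$ and the MDP generates the reward $y$ and the successor $s^+$. We write $P$ and $P_n$ for population and empirical averages. The $L^2$ norms under $\mu$, $d^\pi$ and the sample are $\|\cdot\|_\mu$, $\|\cdot\|_\pi$ and $\|\cdot\|_n$.

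The temporal difference (TD) error and the Bellman error of $f$ are

$$
D_f=f(s,a)-y-\gamma f(s^+,\pi),\qquad B_f=f-\mathcal Tf .
$$

They satisfy $|D_f|\le3$ and $|D_f-D_g|\le2\|f-g\|_\infty$. For any bounded function $v$ of $(s,a)$, we have $P[vD_f]=\langle v,B_f\rangle_\mu$.

Throughout, $\delta\in(0,1/16]$ and $\ell=\ln(1/\delta)$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

### 2.2 Concentrability and Incompleteness

A problem has *concentrability at most $C$* and *incompleteness at most $\beta$* if every $f\in\mathcal F$ satisfies

$$
\|B_f\|_\pi^2\le C\|B_f\|_\mu^2,\qquad \inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu\le\beta\|B_f\|_\mu. \tag{2}
$$

The first condition holds whenever $d^\pi\le C\mu$. The case $\beta=0$ is Bellman completeness in $L^2(\mu)$.

The simulation identity $\mathcal E(f)=-\mathbb E_{d^\pi}[B_f]/(1-\gamma)$ and Jensen's inequality give

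$$
|\mathcal E(f)|\le\frac{\sqrt C}{1-\gamma}\|B_f\|_\mu. \tag{3}
$$

Let $\widehat{\mathcal L}(g,f)=P_n\big(g(s,a)-y-\gamma f(s^+,\pi)\big)^2$. The *minimax program* minimizes $\widehat{\mathcal M}(f)=\widehat{\mathcal L}(f,f)-\inf_{g\in\mathcal F}\widehat{\mathcal L}(g,f)$. This loss is non-negative, and its zeros are the fixed points of fitted Q. Its population version is

$$
\mathcal M(f)=\|B_f\|_\mu^2-\inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu^2
=\sup_{g\in\mathcal F}\Big\{2\langle f-g,B_f\rangle_\mu-\|f-g\|_\mu^2\Big\}. \tag{4}
$$

Under (2), we have $\mathcal M(f)\ge(1-\beta^2)\|B_f\|_\mu^2$.

## 3 The Critical Radius

This section introduces the quantity that governs both bounds. We describe the size of a class by the resolution achievable with a given entropy budget.

**Definition 1 (Entropy Profile).** A profile is a non-increasing function $\alpha:[0,\infty)\to[0,2]$. The class $\mathcal F$ has profile $\alpha$ if, for every $h\ge4$, some subset of $\mathcal F$ with at most $e^h$ elements approximates every member of $\mathcal F$ to within $\alpha(h)$ in supremum norm.

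**Definition 2 (Critical Radius).** For $\beta<1$, define

$$
\Phi(r)=\frac{\ell}{n}+2\int_0^r\min\{t,\alpha(nt^2)\}\,dt,
\qquad
r_\star=\sup\{r\ge0:(1-\beta^2)r^2\le\Phi(r)\}.
$$

The intuition is as follows. If $f$ has Bellman error $r$, then (2) promises a function $g$ that removes an amount $(1-\beta^2)r^2$ of the squared error. This exposes $f$ only if the improvement is visible in the data.

A component of the Bellman error of size $t$ cannot be detected when it is hidden among $e^{nt^2}$ possible patterns. The class can contain that many patterns only at amplitude $\alpha(nt^2)$. It can therefore remove about $t\min\{t,\alpha(nt^2)\}$ of the squared error unnoticed. Summing over dyadic $t\le r$ gives the integral in $\Phi(r)$. Beyond $r_\star$, the promised improvement is too large to hide.

**Proposition 1 (Behavior of the Critical Radius).**

- (a) The inequality $(1-\beta^2)r^2\le\Phi(r)$ holds exactly for $r\le r_\star$.
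- (b) If $K\ge1$ and $(1-\beta^2)R^2\le K\Phi(R)$, then $R\le2Kr_\star$.

The proof is in Appendix A.1.

### 3.1 Multiscale Bellman Tests

For each $j\ge1$, fix an $\alpha(4^j)$-cover $\mathcal F_j\subseteq\mathcal F$ with at most $\exp(4^j)$ elements, and let $\mathcal F_0=\emptyset$. Set

$$
\mathcal V_j=\{g-g':g\in\mathcal F_j,\ g'\in\mathcal F_j\cup\mathcal F_{j-1}\},
\qquad \sigma_j=\sqrt{\frac{4^{j+1}+\ell}{n}}.
$$

The estimator returns any element of

$$
\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ |P_n[vD_f]|\le3\sigma_j\|v\|_n\ \text{ for all } j\ge1,\ v\in\mathcal V_j\Big\}. \tag{5}
$$

The constraints with $\sigma_j\ge1$ hold automatically, so only finitely many are needed. The procedure uses none of $\beta$, $C$ and $\mu$.

Self-normalized constraints of this form are due to Zanette & Wainwright (2022). Here each resolution has its own test functions and its own threshold.

## 4 Optimal Error Bounds on Bellman-Incomplete MDPs

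### 4.1 Upper and lower bounds

**Theorem 1 (Error Bound).** Suppose that $\mathcal F$ is realizable and has profile $\alpha$. With probability at least $1-\delta$, the set $\widehat{\mathcal F}$ contains $f^\star$, and every $\hat f\in\widehat{\mathcal F}$ satisfies

$$
\mathcal M(\hat f)\lesssim\Phi\big(\|B_{\hat f}\|_\mu\big). \tag{6}
$$

If (2) holds with $\beta<1$, then on the same event

$$
|\mathcal E(\hat f)|\lesssim\frac{\sqrt C}{1-\gamma}\,r_\star. \tag{7}
$$

The proof is in Appendix B.

Inequality (6) does not involve $\beta$, and it can be informative even when $\beta=1$. Let $\mathcal I(r)$ be the local inherent Bellman error of Zanette (2023), namely the supremum of $\inf_g\|g-\mathcal Tf\|_\mu$ over all $f$ with $\|B_f\|_\mu\le r$. Then (6) shows that $R=\|B_{\hat f}\|_\mu$ satisfies

$$
R^2-\mathcal I(R)^2\lesssim\Phi(R).
$$

That paper left a critical relation involving the whole function $\mathcal I$ to future work.

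**Theorem 2 (Matching Lower Bound).** Fix any profile $\alpha$ and any $n\ge1$, $\delta\in(0,1/16]$, $\beta\in[0,1)$, $\gamma\in[1/2,1)$ and $C\ge40$. There exist a class $\mathcal F$ with profile $\alpha$, a distribution $\mu$, and a family of finite MDPs, each satisfying Assumption 1 and (2), with the following property. For every estimator $\widehat V$, even one that knows $\mathcal F$ and $\mu$, some MDP in the family gives

$$
|\widehat V-f^\star(s_0,\pi)|\gtrsim\min\Big\{1,\frac{\sqrt C}{1-\gamma}\,r_\star\Big\} \tag{8}
$$

with probability greater than $\delta$. When $\beta\ge1/2$, every MDP in the family also satisfies $d^\pi\le C\mu$.

The proof is in Appendix C. Since $|\mathcal E(f)|\le2$ for every $f\in\mathcal F$, the right side of (8) is the optimal worst-case error up to a universal constant. For $\beta\ge1/2$, it remains optimal when concentrability is strengthened to a bounded density ratio.

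### 4.2 Finite and non-parametric classes

Write $\kappa=1/(1-\beta^2)$, which is within a factor of two of $1/(1-\beta)$. Both corollaries follow by evaluating $r_\star$; see Appendix A.2.

**Corollary 1 (Finite Classes).** Under Assumption 1 and (2), with probability at least $1-\delta$,

$$
|\mathcal E(\hat f)|\lesssim\frac1{1-\gamma}\sqrt{\frac{C\ln(|\mathcal F|/\delta)}{(1-\beta)\,n}}.
$$

In the parameter range of Theorem 2, this bound truncated at one is optimal among classes with at most $N$ elements, for every $N\ge55$.

**Corollary 2 (Polynomial Entropy).** Let $\alpha(h)=\min\{2,h^{-1/p}\}$ with $p>0$, and suppose that $\ell\le n^{p/(2+p)}$. Up to constants that depend only on $p$,

$$
r_\star\asymp n^{-\frac1{2+p}}\times
\begin{cases}
\kappa^{1/2}, & p<2,\\
\sqrt{\kappa\ln(e\kappa)}, & p=2,\\
\kappa^{p/(2+p)}, & p>2.
\end{cases}
$$

Up to constants, this profile covers Hölder classes of smoothness $b$ in dimension $d$, with $p=d/b$. The transition at $p=2$ disappears under completeness, where $\kappa=1$. For $p>2$, the hardest problems are those in which the improvement promised by (2) is spread over many fine resolutions of the class.

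### 4.3 Comparison with existing guarantees

The table omits the common factor $\sqrt C/(1-\gamma)$. Its earlier non-parametric entries come from evaluating the critical inequalities of Zanette (2023) for non-convex classes with Dudley's entropy bound.

| Class | Zanette (2023) | This paper (optimal) |
|---|---|---|
| $N$ elements | $\kappa\sqrt{\ln(N/\delta)/n}$ | $\sqrt{\kappa\ln(N/\delta)/n}$ |
| $p<2$ | $\kappa^{\frac12+\frac{2-p}{2+p}}\,n^{-\frac1{2+p}}$ | $\kappa^{\frac12}\,n^{-\frac1{2+p}}$ |
| $p>2$ | $(\kappa^p/n)^{\frac1{2p}}$ | $(\kappa^p/n)^{\frac1{2+p}}$ |

The gap in the first row cannot be closed by a better analysis of the minimax program.

**Proposition 2 (Suboptimality of the Minimax Program).** Fix $\gamma\in[1/2,1)$, $\beta\in[0,1)$, $C\ge1$ and $N\ge7$. For all sufficiently large $n$, there is a realizable problem satisfying (2), with $|\mathcal F|\le N$, on which the following holds with probability at least $1/3$. Fitted Q has a fixed point, and every minimizer $f$ of $\widehat{\mathcal M}$ satisfies

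$$
|\mathcal E(f)|\gtrsim\frac1{1-\gamma}\,\frac1{1-\beta}\sqrt{\frac{C\ln N}{n}}.
$$

The proof is in Appendix D. In that problem, the competitor $g$ overshoots $\mathcal Tf$. Its squared loss is barely smaller than that of $f$, although $f-g$ is an ideal test function.

### 4.4 Further comparison with existing literature

The closest estimator is that of Zanette & Wainwright (2022), whose Bubnov–Galerkin method uses differences of candidates as test functions, with one common threshold. Their results are not expressed through $\beta$. For finite classes, however, their general guarantee and the identity (4) already lead to the upper half of Corollary 1, up to logarithmic terms.

Localized analyses of adversarial moment estimators (Dikkala et al., 2020; Uehara et al., 2021) are also related. They assume exact or additively approximate completeness, and they are governed by a Rademacher critical radius, which can be of order $n^{-1/(2p)}$ for $p>2$. What is new here is the radius $r_\star$, its attainment for every profile, the matching lower bound, and the separation from fitted Q.

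**Additional literature.** Tournament methods avoid completeness under other conditions:

- strong or aggregated concentrability (Xie & Jiang, 2021; Jia et al., 2024);
- well-conditioned pairwise least-squares TD matrices (Liu et al., 2025);
- coercivity, or an estimated occupancy ratio (van der Laan et al., 2026).

The last two works also use pairwise differences as test functions. For linear classes, Amortila et al. (2026) give bounds in terms of feature-dynamics coverage.

Our upper bound uses chaining (Dudley, 1967), which Gaillard & Gerchinovitz (2015), among others, have built into an algorithm. Our lower bound borrows planted subsets of states from Foster et al. (2022). It adds a multiscale component that enforces (2) while revealing almost nothing about the value.

## 5 Conclusion

The worst-case statistical cost of Bellman incompleteness is given by the radius $r_\star$. For finite classes, the sample complexity is linear in $1/(1-\beta)$, whereas the fixed points of fitted Q can pay a quadratic price.

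The results have three limits. First, optimality is in the worst case over classes with a given profile and over sampling distributions, so linear classes or trajectory data may allow better rates. Second, we measure entropy in supremum norm, and Rademacher bounds can be preferable for classes that are much smaller in $L^2(\mu)$. Third, we make no claim that (5) can be solved efficiently.

---

# Appendix

Appendix A establishes the properties of $r_\star$. Appendices B, C and D prove Theorem 1, Theorem 2 and Proposition 2. We use the dyadic notation

$$
\rho_j=\frac{2^j}{\sqrt n},\qquad \alpha_j=\alpha(4^j),\qquad m_j=\min\{\rho_j,\alpha_j\},\qquad S(r)=\sum_{j\ge1:\ \rho_j\le r}\rho_jm_j .
$$

## A Properties of the Critical Radius

The integrand of $\Phi$ is at least $m_j/2$ on $[\rho_j/2,\rho_j]$ and at most $2m_j$ on $[\rho_j,2\rho_j]$. The interval $[0,\rho_1]$ contributes at most $4/n\le2\ell/n$ to $\Phi$. Therefore

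$$
\tfrac12S(r)\le\Phi(r)\le\frac{3\ell}{n}+4S(r). \tag{9}
$$

### A.1 Proof of Proposition 1

The function

$$
\frac{\Phi(r)}{r^2}=\frac{\ell}{nr^2}+2\int_0^1\min\Big\{u,\frac{\alpha(nr^2u^2)}{r}\Big\}\,du
$$

is continuous and decreases from $\infty$ to $0$. This proves (a), and it shows that $0<r_\star<\infty$.

For (b), suppose that $R>r_\star$. Take $r\in(r_\star,R)$ and put $b=\alpha(nr^2)$. By (a) we have $\Phi(r)<r^2$, which forces $b<r$. Hence

$$
\Phi(r)\ge2\int_0^r\min\{t,b\}\,dt=2rb-b^2\ge rb .
$$

It follows that

$$
\Phi(R)\le\Phi(r)+2(R-r)b\le\frac{2R}{r}\Phi(r)<2(1-\beta^2)Rr .
$$

The hypothesis now gives $R<2Kr$. Let $r\downarrow r_\star$. ∎

### A.2 Proof of Corollaries 1 and 2

A class with at most $N$ elements has profile $\alpha(h)=2\cdot\mathbf 1\{h<\ln N\}$. The converse holds for $N\ge55$, because then $\ln N\ge4$. For this profile, $\Phi(r)\le\ln(N/\delta)/n$, so $r_\star^2\le\kappa\ln(N/\delta)/n$. Equality holds if $\ln N\le4n$. Otherwise $r_\star\ge2$, and the truncation at one is active. This proves Corollary 1.

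For Corollary 2, put $\rho=n^{-1/(2+p)}$. The integrand equals $t$ for $t\le\rho$ and $\rho(\rho/t)^{2/p}$ for $t>\rho$. Since $\ell/n\le\rho^2$, the ratio $x=r_\star/\rho\ge1$ satisfies

$$
x^2\asymp\kappa\Big(1+\int_1^xu^{-2/p}\,du\Big).
$$

The term in parentheses is of order $1$, $\ln(ex)$ or $x^{1-2/p}$, according to whether $p<2$, $p=2$ or $p>2$. Solving for $x$ gives the claim. ∎

## B Main Analysis

**Proof techniques.** We first transfer each empirical test to the population. We then write the difference $f-g$ in (4) as a chain of test functions. The chain stops at a level determined by the Bellman error of $f$, and this choice is made only in the analysis.

### B.1 From empirical to population tests

Write $\|v\|_{(j)}=\|v\|_\mu+\sigma_j\|v\|_\infty$. For $f\in\mathcal F$, let $f_j$ be a nearest element of $\mathcal F_j$ in supremum norm.

**Lemma 1 (Population Tests).** With probability at least $1-\delta$, we have $f^\star\in\widehat{\mathcal F}$ and

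$$
|\langle v,B_f\rangle_\mu|\le(8\sigma_j+4\alpha_j)\|v\|_{(j)}\qquad\text{for all } f\in\widehat{\mathcal F},\ j\ge1,\ v\in\mathcal V_j .
$$

*Proof.* Fix $j$, $v\in\mathcal V_j$ and $g\in\mathcal F_j$. Consider the inequalities

$$
|P_n[vD_{f^\star}]|\le3\sigma_j\|v\|_n,\qquad
|(P_n-P)[vD_g]|\le5\sigma_j\|v\|_{(j)},\qquad
\|v\|_n\le\|v\|_{(j)} .
$$

Given the sampled state-action pairs, the errors $D_{f^\star}$ are independent and centered, and each lies in an interval of length three. By Hoeffding's inequality, the first bound fails with probability at most $2e^{-n\sigma_j^2}$.

If $|Z-PZ|\le b$, Bernstein's inequality gives

$$
P_nZ-PZ\le\sigma\sqrt{2\operatorname{Var}Z}+\tfrac23b\sigma^2
$$

with probability at least $1-e^{-n\sigma^2}$. For the second bound, take $Z=\pm vD_g$, with variance at most $9\|v\|_\mu^2$ and $b=6\|v\|_\infty$. For the third, take $Z=v^2$, with variance at most $\|v\|_\infty^2\|v\|_\mu^2$ and $b=\|v\|_\infty^2$.

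There are at most $2\exp(3\cdot4^j)$ pairs $(v,g)$ at level $j$, and $e^{-n\sigma_j^2}=\delta\exp(-4\cdot4^j)$. The total failure probability is thus at most $10\delta\sum_{j\ge1}\exp(-4^j)\le\delta$.

On the complementary event, the first inequality gives $f^\star\in\widehat{\mathcal F}$. For $f\in\widehat{\mathcal F}$, replacing $f$ by $f_j$ in both the population and the empirical average gives

$$
|P[vD_f]|\le|P_n[vD_f]|+|(P_n-P)[vD_{f_j}]|+2\alpha_j\big(\|v\|_\mu+\|v\|_n\big).
$$

The right side is at most $(3\sigma_j+5\sigma_j+4\alpha_j)\|v\|_{(j)}$. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 1. Fix $f\in\widehat{\mathcal F}$ and put $R=\|B_f\|_\mu\le3$.

**The first level.** Let $k\ge1$ be the least index with $\alpha_k\le\rho_k$ and $4^k\ge\ell$. We claim that

$$
\min\{R,\rho_k\}^2\le4\Phi(R). \tag{10}
$$

If $k=1$ or $4^{k-1}<\ell$, then $\rho_k^2\le4\ell/n$, and the claim follows. Otherwise $\alpha_{k-1}>\rho_{k-1}$. The integrand of $\Phi$ then equals $t$ on $[0,\rho_k/2]$, so $\Phi(R)\ge\min\{R,\rho_k/2\}^2$.

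If $R\le\rho_k$, then $\mathcal M(f)\le R^2\le4\Phi(R)$, and (6) holds. Assume from now on that $R>\rho_k$.

**The chain.** Let $J\ge k$ satisfy $\rho_J\le R<2\rho_J$. For $j\ge k$ we have $\sigma_j\le3\rho_j$ and $\alpha_j=m_j\le\rho_j$. Lemma 1 therefore gives

$$
|\langle v,B_f\rangle_\mu|\le28\rho_j\big(\|v\|_\mu+3\rho_j\|v\|_\infty\big),\qquad v\in\mathcal V_j. \tag{11}
$$

Fix any $g\in\mathcal F$, put $d=\|f-g\|_\mu$, and decompose

$$
f-g=(f_k-g_k)+\sum_{j=k+1}^J\big[(f_j-f_{j-1})-(g_j-g_{j-1})\big]+\big[(f-f_J)-(g-g_J)\big].
$$

We bound the inner product of each part with $B_f$.

- The first term lies in $\mathcal V_k$. Its $L^2(\mu)$ norm is at most $d+2\rho_k$, and its supremum norm is at most $2$. By (11), it contributes at most $28\rho_k(d+8\rho_k)$.
- Each of the two increments at level $j$ lies in $\mathcal V_j$ and has supremum norm at most $2\alpha_{j-1}$. Since $\rho_j\le3$, each contributes at most $560\rho_j\alpha_{j-1}=1120\rho_{j-1}m_{j-1}$.
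- By Cauchy–Schwarz, the remainder contributes at most $2\alpha_JR\le4\rho_Jm_J$.

**Combining the bounds.** Since $56\rho_kd-d^2\le784\rho_k^2$, we obtain

$$
2\langle f-g,B_f\rangle_\mu-d^2\le1232\rho_k^2+4480S(R)\lesssim\Phi(R),
$$

where the last step uses (9) and (10). Taking the supremum over $g$ in (4) proves (6).

Under (2), it follows that $(1-\beta^2)R^2\lesssim\Phi(R)$. Proposition 1(b) gives $R\lesssim r_\star$, and (3) gives (7). ∎

## C Proof of Theorem 2

The MDPs have one action, which we omit. A sign $\theta$ determines the value of $s_0$. One part of the state space, $Y$, carries this value while hiding $\theta$. A second part, $X$, gives every wrong function a Bellman error that the class can partly remove.

### C.1 Construction

Recall that $\kappa=1/(1-\beta^2)$. The construction takes numbers $0\le t_j\le a_j$ for $1\le j\le J$, and a radius $R>0$. Put

$$
A^2=\sum_ja_j^2,\qquad G=A^2-\sum_j(a_j-t_j)^2 .
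$$

We require

$$
\sum_ja_j\le\frac1{12},\qquad A\le R\le\frac{1-\gamma}{2\sqrt C},\qquad G\ge\frac{R^2}{\kappa},\qquad 4\sum_{j\ge i}t_j\le\alpha_i\ \text{ for all } i\ge2. \tag{12}
$$

These numbers are chosen in Appendix C.4. Define

$$
\varepsilon=\frac{\sqrt C\,R}{8\gamma(1-\gamma)}\le\frac18,\qquad q=\frac4C\Big(1-\frac{A^2}{R^2}\Big)\le\frac1{10}.
$$

**Patterns.** Let $N_j=2^{4^{j-1}}$, $X=\prod_j\{\pm1\}^{N_j}$ and $\Omega=\prod_j[N_j]$. For $\omega\in\Omega$ and $x\in X$, define

$$
H_\omega(x)=\sum_ja_jx_{j,\omega_j},\qquad \psi_\omega(x)=\sum_jt_jx_{j,\omega_j},\qquad \zeta_\omega=\frac6\gamma H_\omega .
$$

By (12), $|\zeta_\omega|\le1$. The coordinates of $x$ are orthonormal under the uniform distribution on $X$.

**The MDPs.** Let $L=\lceil2n^2/\delta\rceil$ and $Y=[L]\times\{\pm1\}$. The states are $s_0$, the elements of $X$ and $Y$, and five further states $\mathsf{win},\mathsf{lose},o,b_+,b_-$. An MDP is indexed by $\theta\in\{\pm1\}$, $\omega\in\Omega$ and $\tau\in\{\pm1\}^L$. The states $(i,\tau_i)\in Y$ are called *planted*.

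- The five further states all move to $\mathsf{lose}$. In the order listed, they pay deterministic rewards $1$, $0$, $\frac12+4\theta\varepsilon$, $\frac12+\frac\theta6$ and $\frac12-\frac\theta6$. All other rewards are zero.
- The state $s_0$ moves to a uniformly chosen planted state.
- A state in $Y$ stays in place with probability $\gamma$. Otherwise it exits to $(\mathsf{win},\mathsf{lose},o)$. The exit probabilities are $(\frac12+\theta\varepsilon,\frac12-\theta\varepsilon,0)$ if it is planted, and $(\frac14-\theta\varepsilon,\frac14+\theta\varepsilon,\frac12)$ if it is not.
- A state $x\in X$ moves to $b_\pm$ with probability $(1\pm\zeta_\omega(x))/4$. It moves to $\mathsf{win}$ with probability $(1-\theta\zeta_\omega(x)/3)/4$, and to $\mathsf{lose}$ with probability $(1+\theta\zeta_\omega(x)/3)/4$.

The distribution $\mu$ is uniform within $X$ and within $Y$, with

$$
\mu(X)=\tfrac12,\qquad\mu(Y)=2q,\qquad\mu(s_0)=\mu(\mathsf{win})=q,\qquad\mu(\mathsf{lose})=\tfrac12-4q\ge q .
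$$

**The class.** For $\lambda\in\{\pm1\}$, put $V_\lambda=\frac\gamma{1+\gamma}(\frac12+\lambda\varepsilon)$. Given a number $z$ and a function $\phi$ on $X$, let $f[\lambda,z,\phi]$ take the following values.

| $s_0$ | $Y$ | $x\in X$ | $\mathsf{win}$ | $\mathsf{lose}$ | $o$ | $b_\pm$ |
|---|---|---|---|---|---|---|
| $\gamma V_\lambda$ | $V_\lambda$ | $\frac\gamma2+\phi(x)$ | $1$ | $0$ | $\frac12+4\lambda\varepsilon$ | $\frac12\pm\frac z6$ |

The class $\mathcal F$ consists of the functions

$$
f[\lambda,\lambda,0]\quad\text{and}\quad f[\lambda,-3\operatorname{sgn}k,\,k\psi_{\omega'}],\qquad \lambda\in\{\pm1\},\ k\in\{\pm1,\pm2\},\ \omega'\in\Omega .
$$

All of them take values in $[0,1]$. Neither $\mathcal F$ nor $\mu$ depends on $(\theta,\omega,\tau)$.

### C.2 Verifying the hypotheses

**Lemma 2 (Valid Instances).** Under (12), the class has profile $\alpha$, and every MDP satisfies Assumption 1 and (2). The value $f^\star(s_0)$ depends only on $\theta$, and its two possible values differ by at least $\sqrt CR/(12(1-\gamma))$. If $A^2\le\frac34R^2$, then $d^\pi\le C\mu$.

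*Proof.* **Bellman errors.** Let $f=f[\lambda,z,\phi]$. Its Bellman error vanishes at $s_0$, $\mathsf{win}$ and $\mathsf{lose}$.

On $Y$, it equals $\gamma(1-\gamma)$ times the difference between $\frac12+\lambda\varepsilon$ and the mean of $f$ at the exit state. That mean is $\frac12+\theta\varepsilon$ for planted states and $\frac12+(2\lambda-\theta)\varepsilon$ for the others. On $X$, the mean of $f(s^+)$ is $\frac12+(z-\theta)\zeta_\omega/12$. Consequently

$$
|B_f|=\frac{\sqrt CR}{4}\,\mathbf 1\{\lambda\ne\theta\}\ \text{ on } Y,\qquad
\mathcal Tf=\frac\gamma2+\frac{z-\theta}{2}H_\omega\ \text{ on } X. \tag{13}
$$

The contribution of $Y$ to $\|B_f\|_\mu^2$ is therefore $w/2$, where $w=(R^2-A^2)\mathbf 1\{\lambda\ne\theta\}$.

**Realizability.** The function $f[\theta,\theta,0]$ satisfies the Bellman equation at every state, so it equals $f^\star$. The two possible values at $s_0$ differ by

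$$
\frac{2\gamma^2\varepsilon}{1+\gamma}\ge\frac{\sqrt CR}{12(1-\gamma)}.
$$

**Incompleteness.** Let $f\in\mathcal F\setminus\{f^\star\}$, and write $\phi=k\psi_{\omega'}$, allowing $k=0$. Put $k'=(z-\theta)/2$. By the definition of the class, $k'\in\{\pm1,\pm2\}$ and $kk'\le0$. The functions $\psi_{\omega'}$ and $H_\omega$ have a non-negative inner product, so (13) gives

$$
2\|B_f\|_\mu^2\ge w+k'^2A^2. \tag{14}
$$

The function $g=f[\lambda,-3\operatorname{sgn}k',k'\psi_\omega]$ belongs to $\mathcal F$. It agrees with $f$ on the support of $\mu$ outside $X$. Hence $2\|g-\mathcal Tf\|_\mu^2=w+k'^2(A^2-G)$. Since $w+k'^2A^2\le k'^2R^2$,

$$
\frac{\|g-\mathcal Tf\|_\mu^2}{\|B_f\|_\mu^2}\le1-\frac{k'^2G}{w+k'^2A^2}\le1-\frac G{R^2}\le\beta^2 .
$$

**Concentrability.** The occupancy measure is supported on $s_0$, the planted states, $\mathsf{win}$ and $\mathsf{lose}$. If $\lambda=\theta$, then $\|B_f\|_\pi=0$. Otherwise $\|B_f\|_\pi^2\le CR^2/16$ by (13), while $\|B_f\|_\mu^2\ge R^2/2$ by (14). This proves the first condition in (2).

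Each planted state has occupancy at most $1/L$ and $\mu$-mass $q/L$. The other three states in the support have $\mu$-mass at least $q$. Thus $q\,d^\pi\le\mu$, and $q\ge1/C$ when $A^2\le\frac34R^2$.

**Entropy.** Let $4^i\le h<4^{i+1}$ with $i\ge1$. Keep the two functions $f[\lambda,\lambda,0]$, together with those for which $\omega'_j=1$ for all $j>i$. Their number is at most

$$
10\prod_{j\le i}N_j\le10\cdot2^{4^i/3}\le e^h .
$$

They cover $\mathcal F$ at radius $4\sum_{j>i}t_j\le\alpha_{i+1}\le\alpha(h)$. ∎

### C.3 Hiding the sign

Fix $c=1/256$, and draw $\theta,\omega,\tau$ independently and uniformly.

**Lemma 3 (Indistinguishability).** Suppose that either (i) $a_j\le c\rho_j$ for all $j$, or (ii) $A^2\le c^2\ell/n$. Then every test for $\theta$ errs with probability greater than $\delta$.

*Proof.* Consider a modified experiment in which $\tau$ is redrawn for every tuple. A tuple that starts at $s_0$ or in $Y$ involves a uniform index $i\in[L]$, and it depends on $\tau$ only through $\tau_i$. The two experiments can be coupled to agree unless an index repeats. This has probability at most $n^2/L\le\delta/2$. It therefore suffices to prove an error probability of at least $2\delta$ in the modified experiment.

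In that experiment, $s_0$ moves uniformly to $Y$, and every state of $Y$ has exit probabilities $(\frac38,\frac38,\frac14)$. Only tuples that start in $X$ depend on $(\theta,\omega)$.

Let $Q$ be the law of one tuple with $\zeta_\omega$ replaced by zero. Given $(\theta,\omega)$, the tuples are independent, with density

$$
1+\mathbf 1\{s\in X\}\,\xi_\theta(s^+)\,\zeta_\omega(s)
$$

with respect to $Q$. Here $\xi_\theta$ equals $\pm1$ at $b_\pm$, $-\theta/3$ at $\mathsf{win}$, and $\theta/3$ at $\mathsf{lose}$. Under $Q$ and given $s\in X$, the variable $\xi_\theta(s^+)$ is centered and independent of $s$. Let $P_\theta$ be the law of the dataset after averaging over $\omega$.

*Case (i).* The $Q$-expectation of the product of the densities for $\omega$ and $\omega'$ is at most $1+144\sum_ja_j^2\mathbf 1\{\omega_j=\omega_j'\}$. Moreover $144na_j^2\le u_j$, where $u_j=4^{j-1}/100$. Averaging over independent $\omega$ and $\omega'$ gives

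$$
1+\chi^2(P_\theta\|Q^n)\le\prod_j\Big(1+\frac{e^{u_j}-1}{N_j}\Big)\le\exp\Big(\sum_ju_je^{-4^{j-1}/2}\Big)\le e^{1/50}.
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, each $P_\theta$ is within $1/12$ of $Q^n$ in total variation. Every test then errs with probability at least $5/12\ge2\delta$.

*Case (ii).* Given $\omega$ and $x$, the transition laws for the two signs differ by $|\zeta_\omega(x)|/6$ at each of two outcomes. Both outcomes have probability at least $1/6$, so the $\chi^2$ divergence is at most $\zeta_\omega(x)^2/3$. By $\mathrm{KL}\le\chi^2$, tensorization and convexity,

$$
\mathrm{KL}(P_{+1}\|P_{-1})\le48nA^2\le\ell/4 .
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that the average error of any test is at least $\frac14e^{-\mathrm{KL}}$. This is at least $\delta^{1/4}/4\ge2\delta$, because $\delta\le1/16$. ∎

### C.4 Choosing the amplitudes

Let $r=\min\{r_\star,(1-\gamma)/\sqrt C\}$ and $u=r/(48\sqrt\kappa)$. Proposition 1(a) and (9) give

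$$
\frac{r^2}{\kappa}\le\frac{3\ell}{n}+4S(r). \tag{15}
$$

Amplitudes not specified below are zero.

**Case 1: $r^2/\kappa\le6\ell/n$.** Take $a_1=t_1=cu$ and $R=cr/48$. Then $A^2=G=R^2/\kappa$, and condition (ii) of Lemma 3 holds. The last condition in (12) holds because its left side is zero.

**Case 2: $m_j\ge u$ for some $j\ge1$.** Take $a_j=t_j=cu$ and $R=cr/48$. Again $A^2=G=R^2/\kappa$. Condition (i) holds because $u\le\rho_j$. The last condition in (12) holds because $4cu\le\alpha_j\le\alpha_i$ for $i\le j$.

**Case 3: neither of the above.** Now (15) gives $S(r)\ge r^2/(8\kappa)$, and $m_j<u$ for all $j$. The levels with $\rho_j<64u$ contribute at most $128u^2=r^2/(18\kappa)$ to $S(r)$. Hence the levels with $64u\le\rho_j\le r$ form a non-empty interval $\{j_0,\dots,J\}$. On this interval $m_j=\alpha_j<u$, and

$$
\sum_{j=j_0}^J\rho_j\alpha_j\ge\frac{r^2}{16\kappa}.
$$

For these levels, take

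$$
a_j=c\rho_j,\qquad t_j=\frac{\alpha_j-\alpha_{j+1}}{4}\ \ (j<J),\qquad t_J=\frac{\alpha_J}{4},\qquad R=\sqrt2\,cr .
$$

Then $t_j\le u/4\le a_j$, and condition (i) holds. The last condition in (12) follows by telescoping. We also have $A^2\le\frac43c^2r^2=\frac23R^2$. Summation by parts, with $\rho_j-\rho_{j-1}=\rho_j/2$, gives

$$
G\ge\sum_ja_jt_j\ge\frac c8\sum_{j=j_0}^J\rho_j\alpha_j\ge\frac{cr^2}{128\kappa}=\frac{R^2}{\kappa}.
$$

**Conclusion.** In all three cases, $\sum_ja_j\le2cr\le1/12$ and $cr/48\le R\le r/2$. Thus all of (12) holds. If $\beta\ge1/2$, then $1/\kappa\le3/4$, so $A^2\le\frac34R^2$ in every case, and Lemma 2 gives $d^\pi\le C\mu$.

By Lemma 2, an estimate with error below $\sqrt CR/(24(1-\gamma))$ identifies $\theta$. By Lemma 3, every estimator has at least this error with probability greater than $\delta$, on average over the family. The same therefore holds for some MDP in the family. Since $R\asymp r$, this proves (8). ∎

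## D Proof of Proposition 2

**The problem.** Let $K=\lfloor(N-3)/2\rfloor\ge2$. Choose a universal constant $c_0>0$ such that, for every $K\ge2$, the largest absolute value among $K$ independent standard normal variables exceeds $c_0\sqrt{\ln K}$ with probability at least $3/4$.

There is one action. The distribution $\mu$ is uniform on $X=\{\pm1\}^{K+1}$, whose coordinates are indexed by $0,\dots,K$. A state $x\in X$ pays a Bernoulli$(1/2)$ reward and moves to its own copy $x'$. The copies and $s_0$ are absorbing and pay zero. Thus $f^\star$ equals $1/2$ on $X$ and zero elsewhere.

Set $a_0=b_0=1/(2\sqrt n)$. For $1\le i\le K$, set

$$
b_i=\frac{c_0\sqrt{\ln K}}{2\sqrt n},\qquad a_i=\frac{1+\beta}{1-\beta}\,b_i .
$$

The class contains $f^\star$ and the functions $f_{i,\lambda}$, for $0\le i\le K$ and $\lambda\in\{\pm1\}$. With the offset $o_i=i/(8K)$, these are defined by

$$
f_{i,\lambda}(x)=\tfrac12+o_i+\lambda a_ix_i,\qquad
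f_{i,\lambda}(x')=\frac{o_i-\lambda b_ix_i}{\gamma},\qquad
f_{i,\lambda}(s_0)=\mathbf 1\{i\ge1\}\frac{\sqrt C(a_i+b_i)}{1-\gamma}.
$$

They are bounded by one when $n$ is large. On $X$ we have $\mathcal Tf_{i,\lambda}=\frac12+o_i-\lambda b_ix_i$. Therefore

$$
\|B_{f_{i,\lambda}}\|_\mu=a_i+b_i,\qquad \|f_{i,-\lambda}-\mathcal Tf_{i,\lambda}\|_\mu=a_i-b_i\le\beta(a_i+b_i).
$$

Since $d^\pi$ is concentrated at $s_0$, we also have $\|B_{f_{i,\lambda}}\|_\pi\le\sqrt C(a_i+b_i)$. Hence (2) holds.

**The fixed points.** Put $Z_i=2\sqrt n\,P_n[x_i(y-\frac12)]$. As $n\to\infty$, these variables converge jointly to independent standard normals.

Assign offset zero to $f^\star$. The loss $\widehat{\mathcal L}(g,f)$ converges in probability to $1/4$ plus the squared difference of the offsets of $g$ and $f$. With probability tending to one, every fitted Q update therefore preserves the offset.

Within one offset, completing the square shows that the update of $f_{i,\lambda}$ selects the available coefficient of $x_i$ nearest to $Z_i/(2\sqrt n)-\lambda b_i$. The update of $f^\star$ selects the one nearest to $Z_0/(2\sqrt n)$. The available coefficients are $\pm a_i$ for $i\ge1$, and $0,\pm a_0$ for $i=0$. It follows that:

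- $f^\star$ is a fixed point exactly when $|Z_0|\le1/2$;
- $f_{0,\lambda}$ is a fixed point exactly when $\lambda Z_0\ge3/2$;
- for $i\ge1$, $f_{i,\lambda}$ is a fixed point exactly when $\lambda Z_i\ge c_0\sqrt{\ln K}$.

Consider the event that $1/2<|Z_0|<3/2$ and $\max_{i\ge1}|Z_i|>c_0\sqrt{\ln K}$. Its limiting probability is at least $0.48\cdot\frac34>\frac13$. On this event, together with the event that offsets are preserved, fixed points exist and are therefore exactly the minimizers of $\widehat{\mathcal M}$. Each has index $i\ge1$, and so its prediction error has absolute value

$$
\frac{\sqrt C(a_i+b_i)}{1-\gamma}=\frac{c_0}{(1-\gamma)(1-\beta)}\sqrt{\frac{C\ln K}{n}} .
$$

Since $\ln K\gtrsim\ln N$, the proof is complete. ∎
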